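\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{sche}{Scheme}
\newtheorem{rem}{Remark}

\begin{document}

\title{Balanced augmented Lagrangian method for convex programming:
the exact worst-case rate for every sequence of proximal parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated balanced augmented Lagrangian methods of Li, Xia and Zhang reduce the primal-dual gap of a linearly constrained $\mu$-strongly convex program at the rate $O(1/N^2)$. We determine the best possible bound on this gap for every number $N$ of proximal steps and every sequence of proximal parameters. The bound is given by a scalar recursion and is attained by a scheme with the same cost per iteration. No deterministic method improves it, even with unrestricted access to the constraints. With freely chosen parameters the leading constant is $\pi^2/(32\mu)$, in place of $3/\mu$. A constant parameter $r$ attains this optimum for every $N$ if and only if $r\ge3\mu$. The recursion also covers smooth objectives and gradient steps.
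\end{abstract}

\section{Introduction}
We study the problem
\[
({\rm P})\qquad \min_x\{f(x):~Ax=b\},
\]
in which $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$, and $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is closed, proper and $\mu$-strongly convex with $\mu\ge0$. Its Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^T(Ax-b)$.

The subproblem of the augmented Lagrangian method (ALM) \cite{Hestenes,Powell} involves $f$ and $A$ together. The balanced ALM of He and Yuan \cite{HeYuan} and its dual-primal version \cite{SXu} separate them. Each iteration takes one proximal step on $f$, with an arbitrary parameter $r>0$, and solves one linear system with $H=AA^T+\delta I$. Li, Xia and Zhang \cite{LXZ} derived both methods from a lift-and-permute scheme of ADMM, and accelerated them by letting the parameter vary. Their accelerated balanced ALM is
\begin{equation}\label{ABALM}
\begin{cases}
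x^{k+1}=\arg\min\limits_x\{f(x)+(\lambda^k)^TAx+\frac{r_k}{2}\|x-x^k\|^2\},\\
\lambda^{k+1}=\lambda^k+r_{k+1}H^{-1}\big[A\big(x^{k+1}+\frac{r_k}{r_{k+1}}(x^{k+1}-x^k)\big)-b\big],
\end{cases}
\end{equation}
where $r_{k+1}^2\le r_k(r_k+\mu)$. Suppose that $Ax^0=b$ and that there is no initial extrapolation. By \cite[Theorems 8 and 10]{LXZ}, $N$ iterations of \eqref{ABALM}, or of its dual-primal version, produce averages $(\hat x,\hat\lambda)$ with
\begin{equation}\label{GW}
\mathcal L(\hat x,\lambda)-\mathcal L(x,\hat\lambda)\le\frac{r^2\|x-x^0\|^2+\|\lambda-\lambda^0\|_H^2}{2W}\qquad\text{for all }x,\lambda,
\end{equation}
where $r=r_0$ and $W=r_0+\dots+r_{N-1}$. The growth condition implies $W\le Nr+\mu N(N-1)/4$. The choice $r_k=\mu(k+1)/3$ made in \cite{LXZ} gives $W\sim\mu N^2/6$.

Growing parameters also give $O(1/N^2)$ rates for the primal-dual method \cite{CP} and for linearized ALM and ADMM \cite{YXu}, with nonergodic versions in \cite{TranDinhZhu,SabachTeboulle}. An inertial balanced ALM for $\mu=0$ is studied in \cite{LiZhang}. Douglas--Rachford splitting with a fixed parameter was accelerated in \cite{PSB} when one term is quadratic. Chari et al.\ \cite{FDR} used varying parameters in that splitting to obtain the optimal leading constant for the squared distance to the solution, in a model where both terms are accessible only through proximal oracles. The lower bounds of Ouyang and Xu \cite{OuyangXu} count multiplications by $A$ and $A^T$, so they do not apply to methods that solve systems with $H$.

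Exact answers are known for problems without constraints. The optimized gradient method of Kim and Fessler \cite{KF} matches the lower bound of Drori \cite{Drori}; see \cite{DroriTaylor} for strongly convex functions and \cite{ParkRyu} for fixed-point problems. The result closest in form to ours is that the accelerated proximal point method of G\"uler \cite{Guler} is exactly optimal for prescribed proximal parameters \cite{JDR,GrimmerWang}.

In this paper we give an exact answer for (P). For every sequence of $N$ proximal parameters, Theorem \ref{main} decides by a scalar recursion which inequalities \eqref{GW} can be guaranteed. Each of them is guaranteed by a scheme with one proximal step and one linear system per iteration. Each of the others fails for every deterministic method, however much work it spends on $A$ and $b$. The theorem holds in the same form when $f$ is smooth, and then also allows gradient steps.

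For the function class of \cite{LXZ} with $\mu>0$, we solve the recursion. The largest $W$ that any choice of parameters allows is the root $W_N$ of
\begin{equation}\label{WN}
\arctan\frac{r}{\sqrt{\mu W}}+2N\arctan\sqrt{\frac{\mu}{W}}=\frac\pi2 .
\end{equation}
It is at least twice the value in \cite{LXZ} for every $N$, and asymptotically at least $64/\pi^2\approx6.5$ times that value. The constant parameter $r$ attains $W_N$ for all $N$ exactly when $r\ge3\mu$. Below this threshold we compute the precise asymptotic loss. Table \ref{tab} summarizes the comparison.

\begin{table}[htb]\centering
\caption{Leading term of $W$ in \eqref{GW} after $N$ proximal steps.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|}\hline
Method & Parameters & $W$ & Optimality\\ \hline
\cite{LXZ} & $r_k=\mu(k+1)/3$ & $\mu N^2/6$ & \\ \hline
\cite{LXZ} & fastest growth allowed & $\mu N^2/4$ & \\ \hline
Scheme \ref{scheme} & $r_k\equiv r\le\mu$ & $(r+\mu)N^2/2$ & best for this $r$\\ \hline
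Scheme \ref{scheme} & $r_k\equiv r\in(\mu,3\mu)$ & $N^2/J(r)^2$, see \eqref{J} & best for this $r$\\ \hline
Scheme \ref{scheme} & $r_k\equiv r\ge3\mu$ & $16\mu N^2/\pi^2$ & best over all parameters\\ \hline
\end{tabular}
\end{table}

Section 2 fixes the model and explains how averaging changes a proximal parameter. Section 3 presents the scheme and proves that it is optimal. Section 4 derives the explicit rates, and Section 5 concludes.

\section{Why average twice}

\subsection{A symmetric form of the gap}
For $0\le\mu<L\le\infty$, let $\mathcal F_{\mu,L}$ be the class of closed, proper, $\mu$-strongly convex functions which, if $L<\infty$, have an $L$-Lipschitz gradient. The setting of \cite{LXZ} is $L=\infty$. We write \eqref{GW} with two weights $\alpha,\beta>0$:
\begin{equation}\label{G}
\mathcal L(\hat x,\lambda)-\mathcal L(x,\hat\lambda)\le\frac\alpha2\|x-x^0\|^2+\frac\beta2\|\lambda-\lambda^0\|_H^2\qquad\text{for all }x,\lambda.
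\end{equation}

\begin{defi}
A \emph{call with parameter} $r\in[0,\infty)$, where $r+\mu>0$, submits a vector $w$ and receives $x=\arg\min_{x'}\{f(x')+\frac r2\|x'\|^2-w^Tx'\}$ and $f(x)$. If $L<\infty$, a call with parameter $r=\infty$ submits $x$ and receives $\nabla f(x)$ and $f(x)$. A \emph{method} chooses each call, and finally its output $(\hat x,\hat\lambda)$, as an arbitrary deterministic function of $A,b,x^0,\lambda^0,\mu,L,\alpha,\beta$ and the earlier answers. Inequality \eqref{G} is \emph{attainable} with certain calls if some method using these calls satisfies it for all data, in all dimensions, and for all $f\in\mathcal F_{\mu,L}$.
\end{defi}

We assume that $A$ has full row rank, $H=AA^T$ and $Ax^0=b$; see Remark \ref{rem:lift} for the other cases. After replacing $f(x)$ by $f(x^0+x)+(\lambda^0)^TAx$, we may take $x^0=0$, $\lambda^0=0$ and $b=0$. Let $P_2=A^TH^{-1}A$ and $P_1=I-P_2$ be the orthogonal projectors onto the range of $A^T$ and the kernel of $A$. Put
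\[
\epsilon=\frac1{L-\mu},\qquad \nu=\mu+\alpha,\qquad \omega(r)=\frac{r+\mu}{1+\epsilon(r+\mu)},\qquad\omega(\infty)=\frac1\epsilon,
\]
with $\epsilon=0$ if $L=\infty$.

We use a standard reduction to general convex functions, as in \cite{THG}. A function $f$ belongs to $\mathcal F_{\mu,L}$ if and only if $f=h_\epsilon+\frac\mu2\|\cdot\|^2$ for a closed, proper, convex $h$. Here
\[
h_\epsilon(x)=\min_d\Big\{h(x-\epsilon d)+\frac\epsilon2\|d\|^2\Big\}
\]
is the Moreau envelope, whose conjugate is $h^*+\frac\epsilon2\|\cdot\|^2$. We have $g\in\partial h_\epsilon(x)$ if and only if $g\in\partial h(y)$ for $y=x-\epsilon g$, and then $h_\epsilon(x)=h(y)+\frac\epsilon2\|g\|^2$. Hence a call with parameter $r$ is equivalent to submitting $w$ and receiving $h(y)$ and the unique pair $(y,g)$ with
\begin{equation}\label{call}
g\in\partial h(y),\qquad sy+g=w,\qquad s=\omega(r).
\end{equation}
The input of the original call is $(1+\epsilon(r+\mu))w$ if $r<\infty$, and $\epsilon w$ if $r=\infty$.

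Let $M_0=\mu I+P_2/\beta$. Optimizing over $\lambda$ and $x$ shows that \eqref{G} is equivalent to $U(\hat x)\le V(\hat\lambda)$, where
\[
U(\hat x)=h_\epsilon(\hat x)+\frac12\|\hat x\|_{M_0}^2,\qquad
V(\hat\lambda)=\min_x\Big\{h_\epsilon(x)+\frac\nu2\|x\|^2+\hat\lambda^TAx\Big\}.
\]
By Fenchel's inequality, every $g'\in\mathbb{R}^n$ satisfies
\begin{equation}\label{Vbound}
-V(\hat\lambda)\le h^*(g')+\frac\epsilon2\|g'\|^2+\frac1{2\nu}\|g'+A^T\hat\lambda\|^2 .
\end{equation}
So the gap is controlled by a value of $h$, a value of $h^*$ and quadratic terms. These terms will be expressed through the matrices
\[
M=M_0(I+\epsilon M_0)^{-1}=\mu_1P_1+\mu_2P_2,\qquad K=\epsilon I+\frac1\nu P_1=\rho_1P_1+\rho_2P_2,
\]
whose eigenvalues are
\[
\mu_1=\omega(0),\qquad\rho_1=1/\omega(\alpha),\qquad\mu_2=\omega(1/\beta),\qquad\rho_2=\epsilon .
\]
Since $\omega$ is strictly increasing, $0\le\mu_i\rho_i<1$ for $i=1,2$. For any $p\in\mathbb{R}^n$, the vector $x=(I-\epsilon M)p$ satisfies
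\begin{equation}\label{Mid}
M_0x=Mp,\qquad\|x\|_{M_0}^2+\epsilon\|Mp\|^2=\|p\|_M^2 .
\end{equation}

\subsection{Averaging changes the proximal parameter}
We shall keep an average $\hat y$ of the points and an average $\hat g$ of the subgradients, with different weights. The next lemma is the usual averaging step of accelerated methods \cite{Guler,AT}, written so that it applies to either of $h$ and $h^*$.

\begin{lem}\label{lem:avg}
Let $g\in\partial h(y)$, $\theta\in(0,1]$ and $\kappa_y,\kappa_g\in[\theta,1]$ with $\max\{\kappa_y,\kappa_g\}=1$. Given $\hat y$ and $\hat g$, define $Y,G,\hat y_+,\hat g_+$ by
\[
y=\hat y+\kappa_y(Y-\hat y),\quad g=\hat g+\kappa_g(G-\hat g),\quad
\hat y_+=\hat y+\theta(Y-\hat y),\quad\hat g_+=\hat g+\theta(G-\hat g).
\]
Then, with the convention $0\cdot\infty=0$,
\[
h(\hat y_+)+h^*(\hat g_+)\le(1-\theta)\big(h(\hat y)+h^*(\hat g)\big)+\theta G^TY .
\]
\end{lem}
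\begin{proof}
The statement is symmetric in $h$ and $h^*$, so let $\kappa_g=1$ and $G=g$. Since $g^T\hat y-h^*(g)\le h(\hat y)$, we have
\[
h(y)=g^Ty-h^*(g)\le\kappa_y\big(G^TY-h^*(G)\big)+(1-\kappa_y)h(\hat y).
\]
The point $\hat y_+$ is the convex combination $(1-\theta/\kappa_y)\hat y+(\theta/\kappa_y)y$. Therefore
$h(\hat y_+)\le(1-\theta)h(\hat y)+\theta(G^TY-h^*(G))$.
Adding $h^*(\hat g_+)\le(1-\theta)h^*(\hat g)+\theta h^*(G)$ gives the claim.
\end{proof}

The pair $(Y,G)$ enters this estimate exactly as a pair in the graph of $\partial h$ would. Moreover, prescribing $sy+g$ in \eqref{call} amounts to prescribing $SY+G$ with $S=s\kappa_y/\kappa_g$. Thus a call with coefficient $s$ can stand in for a call with any coefficient $S\in[\theta s,s/\theta]$.

\section{A doubly averaged scheme of balanced ALM}
Progress is measured by the total weight $t\in[0,1]$ collected so far. For a step of length $a\in(0,1-t]$ we always write
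\[
t_+=t+a,\qquad\tau=1-t,\qquad\tau_+=1-t_+,\qquad\theta=a/t_+ .
\]

\begin{defi}\label{def:adm}
Let $0\le t<1$ and $s>0$. A step $a\in(0,1-t]$ is \emph{admissible} if there is a number $S$, called a \emph{witness}, such that $\theta s\le S\le s/\theta$ and
\[
\chi_i(S):=a(\rho_iS^2+\mu_i)-2S(1-\mu_i\rho_i\tau\tau_+)\le0,\qquad i=1,2.
\]
\end{defi}

All small steps are admissible with $S=s$, because $\mu_i\rho_i<1$. By compactness there is a largest admissible step. Given parameters $r_1,r_2,\dots$, let $t_0=0$, and let $t_k-t_{k-1}$ be the largest admissible step for $t=t_{k-1}$ and $s=\omega(r_k)$. If $t_{k-1}=1$, let $t_k=1$. This recursion involves only $\mu,L,\alpha,\beta$ and the parameters. The level that it has to reach is
\[
t_*=1-\sqrt{\epsilon/\rho_1}=1-\sqrt{\frac{\alpha+\mu}{\alpha+L}},
\]
which equals $1$ if $L=\infty$.

For $\tau\in[0,1]$ and $p,q\in\mathbb{R}^n$, the \emph{$\tau$-predictor} of $(p,q)$ is the solution $(\bar Y,\bar G)$ of
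\begin{equation}\label{pred}
\bar G=-M(p+\tau\bar Y),\qquad\bar Y=-K(q+\tau\bar G).
\end{equation}
With $D=\sum_i(1-\mu_i\rho_i\tau^2)^{-1}P_i$, it is given by $\bar G=-DM(p-\tau Kq)$ and $\bar Y=-DK(q-\tau Mp)$.

\begin{sche}\label{scheme}~\\
\noindent\rule[0.25\baselineskip]{\textwidth}{1pt}
{\bf Input:} weights $\alpha,\beta>0$ and parameters $r_1,r_2,\dots$.\\
Set $t=0$ and $\hat y=\hat g=0$. For $k=1,2,\dots$, as long as $t<t_*$, do
\begin{enumerate}
\item Let $a$ be the largest admissible step for $t$ and $s=\omega(r_k)$, with witness $S$. Set $\theta=a/(t+a)$, $\kappa_y=\min\{1,S/s\}$ and $\kappa_g=\min\{1,s/S\}$.
\item With the $(1-t)$-predictor $(\bar Y,\bar G)$ of $(t\hat y,t\hat g)$, set
\[
w=s\big(\hat y+\kappa_y(\bar Y-\hat y)\big)+\hat g+\kappa_g(\bar G-\hat g).
\]
\item Obtain $(y,g)$ from the call \eqref{call}.
\item Update $\hat y\leftarrow\hat y+\frac{\theta}{\kappa_y}(y-\hat y)$, \ $\hat g\leftarrow\hat g+\frac{\theta}{\kappa_g}(g-\hat g)$ and $t\leftarrow t+a$.
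\end{enumerate}
{\bf Output:} with $\tau=1-t$ and the $\tau$-predictor $(\bar Y,\bar G)$ of $(t\hat y,t\hat g)$,
\[
\hat x=(I-\epsilon M)(t\hat y+\tau\bar Y),\qquad\hat\lambda=-H^{-1}A(t\hat g+\tau\bar G).
\]
\noindent\rule[0.25\baselineskip]{\textwidth}{1pt}
\end{sche}

The vector $w$ has the form $w_1+P_2w_2$, where $w_1$ and $w_2$ are linear combinations of $\hat y$ and $\hat g$. So an iteration needs one call and one linear system with $H$, as does \eqref{ABALM}. For $L=\infty$ the output is simply $\hat x=\hat y$ and $\hat\lambda=-H^{-1}A\hat g$.

\begin{thm}\label{main}
Let $0\le\mu<L\le\infty$ and $\alpha,\beta>0$. Inequality \eqref{G} is attainable with $N$ calls with parameters $r_1,\dots,r_N$ if and only if $t_N\ge t_*$. More precisely:
\begin{enumerate}
\item[\rm(a)] If $t_N\ge t_*$, then Scheme \ref{scheme} makes at most $N$ calls, and its output satisfies \eqref{G} for every $f\in\mathcal F_{\mu,L}$.
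\item[\rm(b)] Let $A$ be any matrix of full row rank with $m\ge2N$ and $n-m\ge2N+2$. Consider any method that makes $N$ calls, possibly with adaptively chosen parameters. There is a real-valued $f\in\mathcal F_{\mu,L}$, for which $\mathcal L$ has a saddle point, such that either the parameters used on $f$ give $t_N\ge t_*$, or the output violates \eqref{G}.
\end{enumerate}
\end{thm}

The two parts are proved in the next two subsections.

\subsection{The guarantee of the scheme}
With $D$ as above, define the quadratic form
\[
R_\tau(p,q)=\frac12\big(p^TDMp-2\tau p^TDMKq+q^TDKq\big).
\]
If $(\bar Y,\bar G)$ is the $\tau$-predictor of $(p,q)$, then
\begin{equation}\label{Rgrad}
\nabla R_\tau(p,q)=-(\bar G,\bar Y),\qquad R_\tau(p,q)=-\frac12\big(\bar G^Tp+\bar Y^Tq\big).
\end{equation}
Our potential is
\[
\Phi=t\big(h(\hat y)+h^*(\hat g)\big)+R_{1-t}(t\hat y,t\hat g),
\]
which is zero when $t=0$.

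\begin{lem}\label{lem:pot}
An iteration of Scheme \ref{scheme}, with any admissible step and any witness, does not increase $\Phi$.
\end{lem}
\begin{proof}
Since $\theta s\le S\le s/\theta$, Lemma \ref{lem:avg} applies. Let $Y,G$ be as in that lemma and put $d=Y-\bar Y$. The equation $sy+g=w$ reads $s\kappa_yd+\kappa_g(G-\bar G)=0$, so $G=\bar G-Sd$.

Let $(p,q)=(t\hat y,t\hat g)$. The iteration replaces this pair by $(p+aY,q+aG)$. By \eqref{pred}, the $\tau_+$-predictor of $(p+a\bar Y,q+a\bar G)$ is again $(\bar Y,\bar G)$. Expanding $R_{\tau_+}$ around this point and using \eqref{Rgrad}, we obtain
\[
R_{\tau_+}(p+aY,q+aG)=R_\tau(p,q)-a\bar G^T\bar Y-a\bar G^Td+aS\bar Y^Td+a^2R_{\tau_+}(d,-Sd).
\]
By Lemma \ref{lem:avg}, the first term of $\Phi$ increases by at most $aG^TY=a(\bar G-Sd)^T(\bar Y+d)$. Hence $\Phi$ increases by at most
\[
a^2R_{\tau_+}(d,-Sd)-aS\|d\|^2=\sum_{i=1}^2\frac{a\,\chi_i(S)}{2(1-\mu_i\rho_i\tau_+^2)}\|P_id\|^2\le0 .\qedhere
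\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
At termination we have $\Phi\le0$ and $\rho_1\tau^2\le\epsilon$. If $\epsilon=0$, then $\tau=0$, and \eqref{Vbound} with $g'=\hat g$ gives
\[
U(\hat x)-V(\hat\lambda)\le h(\hat y)+h^*(\hat g)+\tfrac12\|\hat y\|_M^2+\tfrac12\|\hat g\|_K^2=\Phi\le0 .
\]

Now let $\epsilon>0$. Put $Y^+=t\hat y+\tau\bar Y$ and $G^+=t\hat g+\tau\bar G$. Then $\bar G=-MY^+$, $\bar Y=-KG^+$, $\hat x=Y^++\epsilon\bar G$ and $A^T\hat\lambda=-P_2G^+$. For the analysis only, let
\[
g=\nabla h_\epsilon(\hat x),\qquad d=g-\bar G,\qquad y=\hat x-\epsilon g=Y^+-\epsilon d,\qquad g'=t\hat g+\tau g=G^++\tau d .
\]
From \eqref{Mid} and \eqref{Vbound} we get
\begin{align*}
U(\hat x)&=h(y)-\tfrac12\bar G^TY^++\epsilon\bar G^Td+\tfrac\epsilon2\|d\|^2,\\
-V(\hat\lambda)&\le h^*(g')-\tfrac12\bar Y^TG^+-\tau\bar Y^Td+\tfrac{\rho_1\tau^2}2\|d\|^2 .
\end{align*}
Since $g\in\partial h(y)$, we have $h(y)\le h(\hat y)+g^T(y-\hat y)$ and $h(y)+h^*(g)=g^Ty$. Weighting these by $t$ and $\tau$, and using the convexity of $h^*$, gives
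\[
h(y)+h^*(g')\le t\big(h(\hat y)+h^*(\hat g)\big)+(\bar G+d)^T(\tau\bar Y-\epsilon d).
\]
We add the three relations. The terms linear in $d$ cancel, and by \eqref{Rgrad} the terms without $d$ sum to $\Phi$. Therefore
\[
U(\hat x)-V(\hat\lambda)\le\Phi+\tfrac12(\rho_1\tau^2-\epsilon)\|d\|^2\le0 .\qedhere
\]
\end{proof}

\subsection{Optimality of the scheme}
We first describe what stops a step from being longer.

\begin{lem}\label{lem:tight}
Let $a$ be the largest admissible step, with witness $S$, and suppose that $t_+<1$. Then one of the following holds:
\begin{enumerate}
\item[\rm(I)] $S=\theta s$, and $\chi_i(S)=0<\chi_i'(S)$ for some $i$;
\item[\rm(II)] $S=s/\theta$, and $\chi_i(S)=0>\chi_i'(S)$ for some $i$;
\item[\rm(III)] $\chi_1(S)=\chi_2(S)=0$ and $\chi_1'(S)\chi_2'(S)<0$.
\end{enumerate}
\end{lem}
\begin{proof}
At a root of $\chi_i$ we have $(\chi_i'/2)^2=(1-\mu_i\rho_i\tau\tau_+)^2-a^2\mu_i\rho_i$. This is positive because $1-\mu_i\rho_i\tau\tau_+\ge1-\tau_+\ge a$. So all roots are simple.

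Suppose that none of (I)--(III) holds. Then those $\chi_i$ that vanish at $S$ have derivatives of one sign, and $S$ can be moved within $[\theta s,s/\theta]$ in the direction in which they decrease. We may therefore assume $\chi_1(S)<0$ and $\chi_2(S)<0$. Now increase $a$ slightly and project $S$ onto the new interval $[\theta s,s/\theta]$. Both strict inequalities persist, which contradicts the maximality of $a$.
\end{proof}

For $i=1,2$ define
\[
\xi_i=\frac{a\rho_i(S+\mu_i\tau_+)}{1-\mu_i\rho_i\tau_+^2},\qquad
\eta_i=\frac{a\mu_i(1+\rho_iS\tau_+)}{S(1-\mu_i\rho_i\tau_+^2)} .
\]
Direct substitution gives
\begin{equation}\label{xieta}
\mu_i(a+\tau_+\xi_i)=S\eta_i,\qquad\rho_iS(a+\tau_+\eta_i)=\xi_i,
\end{equation}
and
\[
\chi_i(S)=S(1-\mu_i\rho_i\tau_+^2)(\xi_i+\eta_i-2),\qquad\chi_i'(S)=2(1-\mu_i\rho_i\tau_+^2)(\xi_i-1).
\]
Thus $\xi_i+\eta_i=2$ for the indices that occur in Lemma \ref{lem:tight}. In case (I) we have $\xi_i>1>\eta_i$, and in case (II) we have $\eta_i>1>\xi_i$. In case (III) the numbers $\xi_1-1$ and $\xi_2-1$ have opposite signs.

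The proof below uses a resisting oracle \cite{NY}, which builds the function while answering the calls. Lower bounds that extend an observed history by convex interpolation also appear in \cite{GrimmerWang}. Our oracle keeps a point and an affine function, each compatible with all answers but not with the other. It resolves their conflict in a direction that the method has not yet seen.

\begin{proof}[Proof of Theorem \ref{main}(b)]
We answer the calls in the form \eqref{call}. The $j$th answer is a triple $(y^j,g^j,v^j)$, where $v^j$ is the value of $h$. Let $\ell^j(y)=v^j+(g^j)^T(y-y^j)$.

\emph{The invariant.} After $k$ calls, with $t=t_k$, we hold a subspace $E$ with $P_1E\subseteq E$, vectors $p,q\in E$, the point $z=Kq$, a number $v$, and an affine function $\ell$ with gradient $-Mp$. The subspace contains all $y^j$ and $g^j$, and $\dim P_iE\le2k$. We require
\begin{equation}\label{inv1}
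\ell^j(y^{j'})\le v^{j'},\qquad\ell^j(z)\le v,\qquad\ell(y^j)\le v^j\qquad(j,j'\le k)
\end{equation}
and
\begin{equation}\label{inv2}
\Delta:=\ell(z)-v>0,\qquad C:=\tfrac12\|p\|_M^2+\tfrac12\|q\|_K^2-p^TMKq=t\Delta .
\end{equation}
For $k=0$ take $E=\{0\}$, $\ell\equiv1$ and $v=0$.

\emph{Resolving the conflict.} Let $u,u'\perp E$ satisfy $u^Tu'=\Delta$, and put
\begin{equation}\label{resolve}
\tilde z=z+u,\qquad\tilde\ell(y)=\ell(y)-(u')^Ty .
\end{equation}
Then $\tilde\ell(\tilde z)=v$. By \eqref{inv1}, each of the points $(y^j,v^j)$ and $(\tilde z,v)$ lies in the epigraph of each of the functions $\ell^j$ and $\tilde\ell$. Let $\underline h$ be the maximum of these functions. Let $\overline h$ be the largest convex function whose epigraph contains these points; its domain is the convex hull of the $y^j$ and $\tilde z$. Then $\underline h\le\overline h$. Every closed convex $h$ between them satisfies $h(y^j)=v^j$ and $g^j\in\partial h(y^j)$, so it reproduces all earlier answers.

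\emph{Answering a call.} Suppose that the invariant holds after $k-1$ calls, that the $k$th call is $(w,s)$, and that $t_+=t_k<t_*$. Enlarge $E$ by $P_1w$ and $P_2w$. Fix a case of Lemma \ref{lem:tight} for the step $a=t_k-t_{k-1}$. Choose $e=e_1+e_2\neq0$, with $e_i\perp E$ in the range of $P_i$, and numbers $\xi,\eta,d_1,d_2$ as follows. In the first two rows, $i$ is the index given by the lemma.
\[
\begin{array}{c|c|c|c|c|c}
\text{case}&\text{direction}&(\xi,\eta)&d_1&d_2&\text{function}\\ \hline
\text{(I)}&e=e_i&(\xi_i,1)&\theta S(1-\eta_i)\|e\|^2&0&\underline h\\
\text{(II)}&e=e_i&(1,\eta_i)&0&\theta S(1-\xi_i)\|e\|^2&\overline h\\
\text{(III)}&\sum_i(\xi_i-1)\|e_i\|^2=0&(1,1)&0&0&\underline h
\end{array}
\]
The assumption on $m$ and $n$ leaves room for $e_1$ and $e_2$. Scale $e$ so that $S\xi\eta\|e\|^2=\Delta$, and apply \eqref{resolve} with $u=\xi e$ and $u'=S\eta e$. Answer the call by the function in the last column. The answer $(y^k,g^k,v^k)$ preserves the first group of inequalities in \eqref{inv1}, and it satisfies
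\begin{equation}\label{temp}
\ell^k(\tilde z)\le v,\qquad\tilde\ell(y^k)\le v^k .
\end{equation}

The new subspace is $E+\operatorname{span}\{e_1,e_2\}$, and the new state is
\begin{gather*}
p_+=p+\sum_i(a+\tau_+\xi_i)e_i,\qquad q_+=q+S\sum_i(a+\tau_+\eta_i)e_i,\\
z_+=z+\sum_i\xi_ie_i,\qquad\ell_+(y)=\ell(y)-S\sum_i\eta_ie_i^Ty-d_1,\qquad v_+=v+d_2 .
\end{gather*}
By \eqref{xieta}, $z_+=Kq_+$ and $\nabla\ell_+=-Mp_+$.

\emph{Verification of \eqref{inv1}.} For $j<k$ the inequalities persist, because $e_i\perp E$ and $d_1,d_2\ge0$. For $j=k$ we use \eqref{temp}.

In case (I), $z_+=\tilde z$. The vector $g^k$ is a convex combination of the gradients of the pieces of $\underline h$, so $-e^Tg^k\le S\|e\|^2$. As $e\perp w$, we have $e^Ty^k=-e^Tg^k/s\le\theta\|e\|^2$. Hence
\[
\ell_+(y^k)=\tilde\ell(y^k)+S(1-\eta_i)e^Ty^k-d_1\le v^k .
\]

In case (II), $\ell_+=\tilde\ell$. Since $y^k$ lies in the domain of $\overline h$, we have $e^Ty^k\le\|e\|^2$, and so $-e^Tg^k\le s\|e\|^2=\theta S\|e\|^2$. Hence
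\[
\ell^k(z_+)=\ell^k(\tilde z)-(1-\xi_i)e^Tg^k\le v_+ .
\]

In case (III), $g^k$ and $y^k$ lie in $E+\mathbb{R}e$. The vector $z_+-\tilde z=\sum_i(\xi_i-1)e_i$ is orthogonal to this subspace, and $\nabla\ell_+-\nabla\tilde\ell$ is $S$ times the same vector. Hence $\ell^k(z_+)=\ell^k(\tilde z)$ and $\ell_+(y^k)=\tilde\ell(y^k)$.

\emph{Verification of \eqref{inv2}.} We have $\xi_i+\eta_i=2$ whenever $e_i\ne0$. Together with \eqref{xieta}, this gives
\[
C_+-C=aS\|e\|^2-t_+S\sum_i\xi_i\eta_i\|e_i\|^2,\qquad
\Delta_+=\Delta-S\sum_i\xi_i\eta_i\|e_i\|^2-d_1-d_2 .
\]
In each case $a\Delta-t_+(d_1+d_2)=aS\|e\|^2$. Therefore $t_+\Delta_+-t\Delta=C_+-C$, that is, $C_+=t_+\Delta_+$. In the three cases $\Delta_+$ equals
\[
S(1-\eta_i)(\xi_i-\theta)\|e\|^2,\qquad S(1-\xi_i)(\eta_i-\theta)\|e\|^2,\qquad S\sum_i(\xi_i-1)^2\|e_i\|^2,
\]
respectively, and each of these is positive.

\emph{The final function.} Suppose that all $N$ calls have been answered, that $t=t_N<t_*$, and that the output is $(\hat x,\hat\lambda)$. Choose a unit vector $e\in\ker A$ orthogonal to $E$ and to $\hat x$. Since $1-t>\sqrt{\epsilon/\rho_1}$, there are $\xi,\eta>0$ with
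\begin{equation}\label{slack}
\xi\eta=\Delta,\qquad\frac{\epsilon\eta^2}2+\frac{\xi^2}{2\rho_1}<(1-t)\Delta .
\end{equation}
Apply \eqref{resolve} with $u=\xi e$ and $u'=\eta e$. Let $\Lambda>0$ be a Lipschitz constant of $\underline h$, and define
\[
h(y)=\min_{y'}\{\overline h(y')+\Lambda\|y-y'\|\},\qquad f=h_\epsilon+\frac\mu2\|\cdot\|^2 .
\]
Then $\underline h\le h\le\overline h$, so the method applied to $f$ receives the answers above. The function $f\in\mathcal F_{\mu,L}$ is real-valued and coercive, so $\mathcal L$ has a saddle point.

From $h\ge\tilde\ell$ we get $h_\epsilon(\hat x)\ge\ell(0)-(Mp)^T\hat x-\frac\epsilon2(\|Mp\|^2+\eta^2)$. We add $\frac12\|\hat x\|_{M_0}^2$ and minimize the right-hand side by means of \eqref{Mid}. This gives
\[
U(\hat x)\ge\ell(0)-\tfrac12\|p\|_M^2-\tfrac\epsilon2\eta^2 .
\]
Next let $\tilde q=q+\xi e/\rho_1$, so that $K\tilde q=\tilde z$. The point $x=P_1\tilde q/\nu=\tilde z-\epsilon\tilde q$ satisfies $Ax=0$ and $h_\epsilon(x)\le v+\frac\epsilon2\|\tilde q\|^2$. Hence
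\[
V(\hat\lambda)\le v+\tfrac12\|\tilde q\|_K^2=v+\tfrac12\|q\|_K^2+\frac{\xi^2}{2\rho_1} .
\]
Since $\ell(0)-v=\Delta+p^TMKq$, it follows from \eqref{inv2} and \eqref{slack} that
\[
U(\hat x)-V(\hat\lambda)\ge\Delta-C-\frac{\epsilon\eta^2}2-\frac{\xi^2}{2\rho_1}>0 .
\]
So \eqref{G} is violated.

It remains to treat the case in which the parameter of some call $k\le N$ gives $t_k\ge t_*$ for the first time. We then build $f$ in the same way from the first $k-1$ answers, with any $u,u'$ in \eqref{resolve}. On this $f$ the method makes the same first $k$ calls, so $t_N\ge t_*$.
\end{proof}

\begin{rem}
If $\mu=0$ and case (I) holds with $i=1$, the step solves $\rho_1sa^2=2(t+a)$. Up to scaling, this is the recursion of the unconstrained methods in \cite{Guler,KF}. The level $t_*<1$ corresponds to the modified last step in \cite{KF}.
\end{rem}

\begin{rem}\label{rem:lift}
Inequality \eqref{G} with $H=AA^T$ implies the one with $H=AA^T+\delta I$. For $L=\infty$ the linear systems can be regularized as well, by a lift like the one in \cite[Section 2.2]{LXZ}. Apply the scheme to the constraint $Ax+\sqrt\delta\,x'=b$ and to the objective $f(x)$ plus the indicator function of $x'=0$. This yields \eqref{G} for $H=AA^T+\delta I$, uses only systems with this matrix, and needs no rank assumption.

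If $Ax^0\ne b$, start from the projection of $x^0$ onto the constraint set and add $\alpha H^{-1}(Ax^0-b)$ to $\hat\lambda$. Expanding $\|x-x^0\|^2$ around the projection shows that \eqref{G} then holds for the original $x^0$.
\end{rem}

\section{Acceleration}
In this section $L=\infty$, and we return to the form \eqref{GW}. Thus $\alpha=r^2/W$ and $\beta=1/W$ with $r,W>0$, which covers all positive pairs $(\alpha,\beta)$. We have $t_*=1$ and $\omega(r_k)=r_k+\mu$. Put
\[
T=W+\mu,\qquad c=\nu-\mu\tau^2=\alpha+\mu t(2-t),\qquad\sigma(t)=\mu\tau+\sqrt{cW} .
\]
The two polynomials of Definition \ref{def:adm} become
\[
\nu\chi_1(S)=a\big((S-\mu\tau)^2+\mu c\big)-2Sc,\qquad\chi_2(S)=aT-2S .
\]

\begin{lem}\label{lem:step}
\begin{enumerate}
\item[\rm(a)] Every admissible step satisfies $a\le2\sigma(t)/T$.
\item[\rm(b)] If $\mu\le s\le\sigma(t)$, then the largest admissible step is
\begin{equation}\label{step}
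a=\min\Big\{1-t,\ \frac{2\sigma(t)}T,\ \frac{s+\sqrt{s^2+2sTt}}T\Big\},
\end{equation}
and $S=\max\{s,aT/2\}$ is a witness.
\item[\rm(c)] We have $\sigma(0)=r+\mu$. If $T\le2(r+\mu)$, then $r_1=r$ gives $t_1=1$. Otherwise $\sigma\ge r+\mu$ on $[0,1]$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Since $c\ge\mu t^2$ and $a\le1$, we have $\nu\chi_1(\mu)=\mu\big(a(\mu t^2+c)-2c\big)\le0$. Suppose first that $aT/2\ge\mu$. Then $aT/2$ lies between $\mu$ and the witness, so $\chi_1(aT/2)\le0$ by convexity. This reads $(aT/2-\mu\tau)^2\le cW$ and gives the claim. Now suppose that $aT/2<\mu$. If $W\ge\mu$, then $\sigma(t)\ge\mu\tau+\mu t>aT/2$. If $W<\mu$, then $aT/2\le\mu\tau\le\sigma(t)$.

(b) Any witness satisfies $aT/2\le S\le s/\theta$, so $Ta^2\le2s(t+a)$. This is the third bound in \eqref{step}. Conversely, let $a$ and $S$ be as stated. Then $s\le S\le s/\theta$ and $\chi_2(S)\le0$. Since $\mu\tau\le S\le\sigma(t)$, we also have $\nu\chi_1(S)\le acT-2Sc\le0$.

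(c) The first claim follows from $\alpha W=r^2$, and the second from (b). If $T>2(r+\mu)$, then $\sigma(1)=\sqrt{r^2+\mu W}\ge r+\mu$, and $\sigma$ is concave.
\end{proof}

\subsection{Freely chosen parameters}

\begin{thm}\label{thm:free}
Let $r>0$. Let $W_N$ be the unique root of \eqref{WN} if $\mu>0$, and let $W_N=2Nr$ if $\mu=0$. Inequality \eqref{GW} is attainable with $N$ calls, with freely and even adaptively chosen parameters, if and only if $W\le W_N$. Moreover,
\[
W_N\ge2Nr+\frac{\mu(4N^2-1)}3,\qquad\lim_{N\to\infty}\frac{W_N}{N^2}=\frac{16\mu}{\pi^2} .
\]
\end{thm}
\begin{proof}
Call $\min\{1-t,2\sigma(t)/T\}$ the \emph{full step}. By Lemma \ref{lem:step}, no admissible step is longer, and the parameters $r_k=\sigma(t_{k-1})-\mu\ge r$ give full steps until $t=1$. If $\mu=0$, then $2\sigma/T\equiv2r/W$, and the result follows from Theorem \ref{main}.

Let $\mu>0$. Define $\psi\in(0,\pi/2)$ and the increasing function $\phi=\phi(t)\in(0,\pi/2]$ by
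\[
\tan\psi=\sqrt{\mu/W},\qquad\cos\phi=\sqrt{\mu/\nu}\,(1-t).
\]
Then $\tan\phi(0)=r/\sqrt{\mu W}$ and $c=\nu\sin^2\phi$. Consequently,
\begin{equation}\label{rot}
\sigma(t)=\sqrt{\nu T}\sin(\phi+\psi),\qquad1-t-\frac{2\sigma(t)}T=\sqrt{\nu/\mu}\,\cos(\phi+2\psi).
\end{equation}
So a full step takes $\phi$ to $\min\{\pi/2,\phi+2\psi\}$. Some parameters therefore give $t_N=1$ if and only if $\phi(0)+2N\psi\ge\pi/2$. This means $W\le W_N$, because the left-hand side of \eqref{WN} is strictly decreasing in $W$. Theorem \ref{main} now gives the first claim. The limit follows directly from \eqref{WN}.

Write $\sigma_k=\sigma(t_{k-1})$. If step $k$ is full and $t_k<1$, then \eqref{rot} gives
\begin{equation}\label{incr}
\sigma_{k+1}-\sigma_k=\sqrt{\nu T}\big(\sin(\phi(t_k)+\psi)-\sin(\phi(t_k)-\psi)\big)=2\mu(1-t_k).
\end{equation}
For $W=W_N$, the $N$ full steps have the lengths $2\sigma_k/T$. These increase and sum to $1$, so $t_k\le k/N$. Hence
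\[
W_N+\mu=2\sum_{k=1}^N\sigma_k=2N(r+\mu)+4\mu\sum_{k=1}^{N-1}(N-k)(1-t_k)\ge2N(r+\mu)+\frac{2\mu}3(N-1)(2N-1),
\]
which is the stated lower bound on $W_N$.
\end{proof}

\begin{rem}
Let $(x^*,\lambda^*)$ be a saddle point and put $\zeta=\|A\hat x-b\|_{H^{-1}}$. Take $x=x^*$ in \eqref{GW} and optimize over $\lambda$. Together with the saddle point inequality, this gives
\[
-\|\lambda^*-\lambda^0\|_H\,\zeta\le f(\hat x)-f(x^*)+(\lambda^0)^T(A\hat x-b)\le\frac{r^2\|x^*-x^0\|^2}{2W}-\frac W2\zeta^2 .
\]
Thus $\zeta\le(2\|\lambda^*-\lambda^0\|_H+r\|x^*-x^0\|)/W$ and $|f(\hat x)-f(x^*)|=O(1/W)$.
\end{rem}

\subsection{A constant parameter}
We now use the parameter $r$ in every call, as the original balanced ALM does. By Lemma \ref{lem:step}, all steps are then given by \eqref{step} with $s=r+\mu$.

\begin{thm}\label{thm:const}
Let $r>0$ and $r\ge3\mu$. For every $N$, Scheme \ref{scheme} with $r_k\equiv r$ satisfies \eqref{GW} with $W=W_N$ after $N$ calls.
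\end{thm}
\begin{proof}
It suffices to show that every step is full. For $\mu=0$ this is clear from \eqref{step}, since $\sigma\equiv s$. Let $\mu>0$, and suppose that the first $k-1$ steps are full and $t_{k-1}<1$. Then $Tt_{k-1}=2(\sigma_1+\dots+\sigma_{k-1})$. The third term in \eqref{step} is therefore at least the second if and only if
\[
\sigma_k^2\le s(\sigma_1+\dots+\sigma_k).
\]
We have $\sigma_1^2=s\sigma_1$. For $2\le j\le k$, \eqref{incr} gives $0\le\sigma_j-\sigma_{j-1}\le2\mu$, and so
$\sigma_j^2-\sigma_{j-1}^2\le4\mu\sigma_j\le s\sigma_j$.
Summing over $j$ shows that step $k$ is full.
\end{proof}

The next theorem shows that the threshold $3\mu$ cannot be lowered.

\begin{thm}\label{thm:threshold}
Let $\mu,r>0$, and let $N(W)$ be the least number of calls with parameter $r$ with which \eqref{GW} is attainable. Then $N(W)/\sqrt W\to J(r)$ as $W\to\infty$, where
\begin{equation}\label{J}
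J(r)=\begin{cases}
\sqrt{\dfrac{2}{r+\mu}},& r\le\mu,\\[3mm]
\sqrt{\dfrac{3\mu-r}{\mu(r+\mu)}}+\dfrac1{2\sqrt\mu}\arcsin\dfrac{r-\mu}{2\mu},&\mu\le r\le3\mu,\\[3mm]
\dfrac{\pi}{4\sqrt\mu},& r\ge3\mu .
\end{cases}
\end{equation}
If $r<3\mu$ and $N$ is large, no method attains $W=W_N$ with $N$ calls with parameter $r$.
\end{thm}
\begin{proof}
By Theorem \ref{main}, $N(W)$ is the number of steps \eqref{step} from $0$ to $1$. Let $T>2s$, so that $t_1=2s/T$ and $W\ge T/2$. Let $a(t)$ be the minimum of the last two terms in \eqref{step}, and put
\[
\gamma(t)=\sqrt{2t\min\{s,\,2\mu(2-t)\}} .
\]
Since $\sigma(t)=\mu(1-t)+\sqrt{r^2+\mu Wt(2-t)}$, we have, uniformly in $t\in[0,1]$,
\[
a(t)=\gamma(t)/\sqrt T+O(1/T),\qquad a(t)\ge\sqrt{2\mu t/T} .
\]

Fix $\zeta\in(0,1)$. For $t\ge t_1\ge2\mu/T$, the second estimate gives $\sqrt{t+a(t)}\ge\sqrt t+\frac13\sqrt{2\mu/T}$. So at most $2+3\sqrt{\zeta T/(2\mu)}$ steps start in $[0,\zeta]$. On $[\zeta,1]$ the function $\gamma$ is continuous and positive. By the first estimate, every step that starts there, except the last, increases $\int_0^t du/\gamma(u)$ by $(1+o(1))/\sqrt T$, uniformly. The number of these steps is therefore $(1+o(1))\sqrt T\int_\zeta^1du/\gamma(u)$. Letting $W\to\infty$ and then $\zeta\to0$, we obtain
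\[
\frac{N(W)}{\sqrt W}\to\int_0^1\frac{du}{\gamma(u)} .
\]
The minimum in $\gamma(u)$ equals $s$ exactly when $u\le(3\mu-r)/(2\mu)$, and integration gives \eqref{J}.

The integral is strictly decreasing in $r$ on $(0,3\mu]$. For $r<3\mu$, Theorem \ref{thm:free} then gives $N(W_N)/N\to J(r)/J(3\mu)>1$.
\end{proof}

\begin{rem}\label{rem:any}
Scheme \ref{scheme} needs its target $(\alpha,\beta)$ in advance, whereas the bound in \cite{LXZ} holds at every iteration. This feature can be recovered with a weaker constant. Let $r_k\equiv r\ge\mu$, $r>0$, $s=r+\mu$ and $T_k=2kr+\mu k(k+1)$. Perform iteration $k$ with
\[
\alpha_k=\frac{rs}{T_k},\qquad\beta_k=\frac1{T_k-\mu},\qquad t=\frac{T_{k-1}}{T_k},\qquad a=1-t,\qquad S=r+k\mu .
\]
This step is admissible. Indeed, $S\ge s$ and $\chi_2(S)=0$. The inequality $\chi_1(S)\le0$ reads $S^2\le(\mu+\alpha_k)(T_k-\mu)$, and it holds because $\alpha_k(T_k-\mu)\ge r^2$. Finally, $S\le s/\theta$ because
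\[
sT_k-2S^2=(k-1)\big(2r^2+k\mu(r-\mu)\big)\ge0 .
\]
For $k\ge2$, let $\bar\nu=\mu+\alpha_{k-1}$. By direct substitution, the change of target and of $t$ before iteration $k$ replaces the potential $\Phi$ by
\[
t\Big(\Phi-\frac{\mu\tau\|P_1(\hat g+\bar\nu\hat y)\|^2}{2\bar\nu(\bar\nu+\mu\tau)}\Big).
\]
By Lemma \ref{lem:pot}, the potential stays nonpositive. So \eqref{G} holds with $(\alpha_k,\beta_k)$ after every iteration $k$. Both weights are at most those of \cite{LXZ} with $r_0=r$, and for $\mu>0$ the weight $\beta_k$ is asymptotically at least four times smaller.
\end{rem}

\section{Conclusions}
For every sequence of proximal parameters, we have determined which primal-dual gap bounds can be guaranteed for (P), and we have given a scheme that attains all of them at the iteration cost of balanced ALM. For nonsmooth $\mu$-strongly convex objectives, the best bound has the leading factor $\pi^2/(32\mu N^2)$. A constant parameter $r$ attains it for every $N$ if and only if $r\ge3\mu$.

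The lower bound is proved for deterministic methods in dimension at least proportional to $N$, and the scheme uses the value of $\mu$. We do not know whether randomization can improve the constants. The best constant that can hold at all iterations simultaneously also remains open, as does the exact rate under linear inequality constraints.

\end{document}
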